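# Curvature-Free Minimax Regret for Time-Varying Preference Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract:** A robot that learns from pairwise comparisons must keep up with a user whose preferences change. For a $d$-dimensional logistic preference model with $B_T$ changes in $T$ rounds, Kim et al. state a regret bound of $\tilde O(B_T\sqrt{dT})$, and a general reduction of Wei and Luo gives $\tilde O(d\sqrt{(B_T+1)T})$. Both hide an inverse-curvature factor that is exponential in the scale of the rewards. We give an algorithm with regret
$$\tilde O\Big(\sqrt{d\,d_K\,(B_T+1)\,L_T}+d\,d_K\,(B_T+1)\Big).$$
Here $d_K=\min\{d,\ln K\}$ for a set of $K\le\infty$ queries, and $L_T\le T/2$ is the expected number of user errors on the optimal queries. The bound involves no curvature constant and no bound on features or parameters, and the algorithm knows neither $B_T$ nor $L_T$. Both terms are necessary up to logarithmic factors. The same algorithm attains the optimal leading term under gradual drift.

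**Keywords:** time-varying preference learning; logistic bandit; dynamic regret

## 1. Introduction

In preference-based learning, a robot shows a user two trajectories and records which one is preferred. Users change their minds as they gain experience, so the reward behind the answers may move during learning. Kim et al. [1] modeled this as a non-stationary logistic bandit and proposed discounted preference bandits (DPB). Their main theorem states a regret of $\tilde O(B_T\sqrt{dT})$.

That guarantee has three limitations. It is vacuous once $B_T$ reaches $\sqrt T$. It hides the factor $1/c_\mu$, where $c_\mu\le e^{-DS}$ is the smallest slope of the logistic function for queries of norm at most $D$ and parameters of norm at most $S$. It also gains nothing from a decisive user. The first limitation can be removed by the reduction of Wei and Luo [2], but the other two then remain.

This paper removes all three with an algorithm called run-length preference bandits (RPB). Its basic step repeats one comparison until the answer changes. The signed harmonic number of the run length is an unbiased estimate of the reward difference, with noise of constant size. A run can be long, but only when the user is nearly certain, and such rounds cost almost nothing. Each run therefore provides one *linear* observation at constant cost, whatever the scale of the rewards.

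We prove that these observations remain accurate when preferences move during a run (Theorem 1). We then bound the regret of RPB for abrupt and gradual changes together (Theorem 2) and give matching lower bounds (Theorem 3). Table 1 compares the rates.

**Table 1.** Regret up to logarithms, with $M=B_T+1$. Polynomial factors in $D,S$ and lower-order terms are omitted for earlier work.

| Method | Regret | Needs $B_T$ |
|---|---|---|
| DPB, as stated in [1] | $c_\mu^{-1}B_T\sqrt{dT}$ | no |
| MASTER with GLM-UCB [2] | $c_\mu^{-1}d\sqrt{MT}$ | no |
| Weighted likelihood [3] | $d^{2/3}M^{1/3}T^{2/3}$ | yes |
| Discounted mirror descent [4] | $c_\mu^{-1/3}d^{2/3}M^{1/3}T^{2/3}$ | yes |
| **RPB** | $\sqrt{d\,d_KML_T}+d\,d_KM$ | no |

## 2. Related Work

### 2.1. Non-Stationary Bandits

Discounted estimators for generalized linear bandits were analyzed in [3–5]. Some of these analyses allow changing action sets, whereas our query set is fixed, as in [1]. The closest result is MASTER [2], which has the best dependence on $T$ in the recent comparison of [4]. Under drift of total size $P_T$, its leading term is $c_\mu^{-1}dP_T^{1/3}T^{2/3}$. For linear rewards, where curvature plays no role, Hong et al. [6] obtained $\tilde O(\sqrt{dMT\ln K})$.

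Randomly scheduled re-exploration is due to [7,8], and two of our three restart tests are adapted from MASTER. Our schedule differs in measuring time by the predicted number of user errors.

### 2.2. Stationary Logistic Bandits

Abeille et al. [9] showed that the leading term of the stationary regret scales with the slope at the optimal action. Mason et al. [10] obtained such a term with $\sqrt{d\ln K}$ in place of $d$, and Bae and Lee [11] studied finite action sets with contexts. For general action sets, these bounds have additional terms involving $1/c_\mu$, although [9] avoids this on the ball. Theorem 2 has no such term on any symmetric set. Work on dueling bandits such as [12] measures the utility lost by the two items, which is a different objective from that of [1].

### 2.3. Sequential Estimation and Design

Unbiased estimation of a log-probability by a harmonic number is classical inverse binomial sampling [13,14], and Mendo [15] applied it to log-odds. We add an analysis under changing logits and use the estimator to control regret. Our designs are volumetric spanners [16,17], used within phased elimination [18]. The lower bound adapts the multi-task construction described in [18].

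## 3. Problem Statement

### 3.1. Preliminaries

A trajectory $\xi$ has features $\Phi(\xi)\in\mathbb R^d$ and reward $\Phi(\xi)^\top\theta$. A query $(\xi^A,\xi^B)$ is represented by $\Phi(\xi^A)-\Phi(\xi^B)$. Let $\mathcal X$ be the compact set of available queries and $K=|\mathcal X|$. Exchanging the two trajectories negates a query, so $\mathcal X=-\mathcal X$. We do not require all pairs to be available.

Write $\|\theta\|_{\mathcal X}=\max_{x\in\mathcal X}x^\top\theta$ and $\mu(z)=1/(1+e^{-z})$. Since $\ln\mu$ is 1-Lipschitz, for $u\le v$ we have
$$\mu(-v)\ge e^{u-v}\mu(-u),\qquad \mu(-u)-\mu(-v)\le\mu(-u)\min\{1,v-u\}.\tag{1}$$
All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. A tilde hides only powers of $\ln(dT/\delta)$, where $\delta\in(0,1)$ is the failure probability.

### 3.2. Problem Formulation

In round $t\le T$, the learner chooses $X_t\in\mathcal X$ and observes $R_t\in\{0,1\}$. Given the past and $X_t$, the label equals one with probability $\mu(X_t^\top\theta_t^*)$. As in the analysis of [1], there is one query per round. The learner knows only $\mathcal X$, $T$ and $\delta$.

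## 4. Methods

Let $c_1$ be a sufficiently large absolute integer, and set
$$\lambda=\lceil20\ln(3dT/\delta)\rceil,\quad \beta=\lambda+\lceil d_K\rceil,\quad m_0=6c_1d\beta,\quad C=m_0\lambda^2,\quad \varepsilon_i=2^{-i}/8.$$
Thus $C=\tilde O(d\,d_K)$.

Algorithm 1 maintains a query $\hat x$ and an estimate $\hat\Delta$ of the largest reward difference. It checks them by running independent copies of a subroutine $\mathrm{Search}(i)$, which has accuracy $\varepsilon_i$ and makes at most $m_04^i$ *probes*. Probes and the subroutine are defined below.

**Algorithm 1** Run-Length Preference Bandits (stopped after round $T$)

1. Begin an *epoch*. Discard all data and copies. Run $\mathrm{Search}(0)$ on consecutive rounds, and call its output $(\hat x,\hat\Delta)$.
2. For *blocks* $j=1,2,\dots$:
   - Set $\hat\ell=\mu(-\hat\Delta)$. Schedule $m_04^j$ *frames*, each of $\lceil\lambda^2/\hat\ell\rceil$ rounds.
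   - For each $0\le i\le j$, cut the block into level-$i$ *windows* of $m_04^i$ frames. Mark each independently with probability $\min\{1,\lambda2^{i-j}\}$. A new copy of $\mathrm{Search}(i)$ is launched at the start of each marked window.
   - In each frame, the unfinished copies make one probe each, in turn. The remaining rounds query $\hat x$.
   - Return to step 1 as soon as one of the following occurs:
     - **(T1)** A frame ends before its probes are finished.
     - **(T2)** A level-$i$ copy outputs an estimate above $\hat\Delta+3\varepsilon_i$.
     - **(T3)** The first $n$ rounds of the block contain more than $\hat\ell n+64C2^j$ zero labels.
   - At the end of the block, replace $(\hat x,\hat\Delta)$ by the output of the level-$j$ copy.

The length $w_i$ of a level-$i$ window satisfies
$$C4^i\le\hat\ell w_i\le2C4^i.\tag{2}$$
Since the number of frames grows geometrically, every block that is reached has $j+1\le\lambda$.

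### 4.1. Run-Length Probes

A probe of $x$ shows the same pair in consecutive rounds until the user's choice differs from the first choice. Let $\sigma=1$ if the first label is one, and $\sigma=-1$ otherwise. If the probe lasts $G+1$ rounds, it returns
$$Y=\sigma H_G,\qquad H_G=1+\tfrac12+\dots+\tfrac1G.$$

A *guarded* probe presents the pair as $\sigma x$ from its second round on. This leaves the law of $Y$ unchanged and ensures that the probe produces at most two zero labels.

### 4.2. Estimation and Elimination

$\mathrm{Search}(i)$ starts with $\mathcal A_0=\mathcal X$ and runs phases $s=0,\dots,i$. Probes are guarded in phase $0$ only. Phase $s$ has four steps.

1. Choose $x_1,\dots,x_{2d}\in\mathcal A_s$ and a linear map $a$ such that $x=\sum_ha_h(x)x_h$ and $\|a(x)\|_2\le1$ for all $x\in\mathcal A_s$ (Lemma A2).
2. Probe each $x_h$ exactly $c_1\lambda$ times, and let $\bar y_h$ be the mean result.
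3. For $m=1,\dots,n_s$, where $n_s=2c_1d\beta4^s$, draw a fresh uniform index $h_m$ and probe $x_{h_m}$, obtaining $Y_m$. Set
$$\hat u_s(x)=\sum_ha_h(x)\bar y_h+\frac{2d}{n_s}\sum_{m=1}^{n_s}a_{h_m}(x)(Y_m-\bar y_{h_m}).$$
4. Keep $\mathcal A_{s+1}=\{x\in\mathcal A_s:\hat u_s(x)\ge\max_{\mathcal A_s}\hat u_s-2\varepsilon_s\}$.

The output is a maximizer of $\hat u_i$ on $\mathcal A_i$ together with the maximum value. Phase $s$ uses at most $4c_1d\beta4^s$ probes, so the total is at most $m_04^i$.

## 5. Theoretical Analysis

Let $\Delta_t=\|\theta_t^*\|_{\mathcal X}$. The cumulative regret of [1] and its signed version are
$$\mathcal R_T=\sum_{t=1}^T\big[\mu(\Delta_t)-\mu(|X_t^\top\theta_t^*|)\big],\qquad \mathcal R_T^+=\sum_{t=1}^T\big[\mu(\Delta_t)-\mu(X_t^\top\theta_t^*)\big].$$
The second is the usual logistic bandit regret, and $\mathcal R_T\le\mathcal R_T^+$. We prove upper bounds for $\mathcal R_T^+$ and lower bounds for $\mathcal R_T$, so each result applies to both.

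**Assumption 1.** *The sequence $\theta_1^*,\dots,\theta_T^*\in\mathbb R^d$ is fixed before the interaction.*

**Definition 1.** *Let $\ell_t=\mu(-\Delta_t)$. For an interval $I$, put*
$$L(I)=\sum_{t\in I}\ell_t,\qquad V(I)=\sum_{t:\ t,t+1\in I}\|\theta_{t+1}^*-\theta_t^*\|_{\mathcal X}.$$
*Let $L_T=L([1,T])$ and $P_T=V([1,T])$, and let $B_T$ be the number of parameter changes.*

Here $\ell_t$ is the probability that the user picks the worse trajectory of the optimal query. It lies between $\dot\mu(\Delta_t)$ and $2\dot\mu(\Delta_t)$. If queries have norm at most $D$, then $P_T$ is at most $D$ times the Euclidean path length.

**Definition 2.** *An interval $I$ is stable if $V(I)\le\frac1{128}\min\{1,\sqrt{C/L(I)}\}$.*

We begin with the confidence bound.

**Theorem 1.** *Suppose Assumption 1 holds and a copy of $\mathrm{Search}(i)$ is launched at round $t_0$. Let $J$ be the longest interval in $[1,T]$ that starts at $t_0$ and has $V(J)\le\varepsilon_i/4$. With conditional probability at least $1-2(i+1)e^{-\lambda}$, the following hold for all $t\in J$.*

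*(i) Every set $\mathcal A_s$ with $s\ge1$ that is computed within $J$ satisfies $x^\top\theta_t^*\ge\Delta_t-2^{-s}$ for all $x\in\mathcal A_s$.*

*(ii) If the copy finishes within $J$, its output $(x',\Delta')$ satisfies*
$$\Delta'-\varepsilon_i\le x'^\top\theta_t^*\le\Delta_t\le\Delta'+\varepsilon_i.$$

The proof is in Appendix A. The main result, proved in Appendix B, charges each stable interval according to its own noise level.

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, RPB satisfies*
$$\mathcal R_T^+=O\Big(\sum_{k=1}^M\big(\sqrt{C\,L(I_k)}+C\big)\Big)\tag{3}$$
*for every partition of $[1,T]$ into stable intervals $I_1,\dots,I_M$. In particular,*
$$\mathcal R_T^+=O\Big(\sqrt{C(B_T+1)L_T}+C(B_T+1)\Big),\tag{4}$$
$$\mathcal R_T^+=O\Big((CP_T)^{1/3}L_T^{2/3}+\sqrt{CL_T}+C(P_T+1)\Big).\tag{5}$$

Regret never exceeds $T$, so (4) implies $\mathcal R_T=\tilde O(\sqrt{d\,d_K(B_T+1)T})$ with no additive term. For fixed $d$ and $\delta$, this is sublinear whenever $B_T=o(T/\ln^3T)$. For a decisive user with $\Delta_t\ge\ln T$ throughout, the regret is $O(C(B_T+1))$.

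The next theorem, proved in Appendix C, gives lower bounds even when all pairs can be queried.

**Theorem 3.** *Let $m\ge2$ and $k\ge1$ be integers, $d=mk+1$ and $Q=mk^2$. There are $m^k+1$ trajectories in dimension $d$ whose full set of pairwise queries has norms at most $\sqrt2$ and has the following property. Let $\Delta\ge2$, $L=T\mu(-\Delta)$ and $M\in\{1,\dots,T\}$. For every learner, each statement below holds for some fixed sequence with $\Delta_t=\Delta$ and $\|\theta_t^*\|_2\le\Delta$ for all $t$.*

*(a) $B_T<M$ and $\mathbb E\mathcal R_T=\Omega(\min\{L,\sqrt{QML}\})$.*

*(b) If $m\ge4\Delta$, then $B_T<M$ and $\mathbb E\mathcal R_T=\Omega(\min\{T,QM/\Delta^4\})$.*

*(c) Given $P\in[\sqrt{Q/L},\,L/Q]$, we have $P_T\le P$ and $\mathbb E\mathcal R_T=\Omega((QP)^{1/3}L^{2/3})$.*

On these sets $\ln K=O(k\ln m)$, so $C=\tilde O(Q)$. When $\Delta\le\ln T$ and $m\ge4\Delta$, parts (a) and (b) match (4). The minimax regret is then
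$$\tilde\Theta\big(\min\{T,\ \sqrt{QML}+QM\}\big).$$
Varying $k$ covers query sets from polynomial to nearly exponential size. Part (c) matches the first term of (5).

Theorem 3 also shows that the bound stated in [1] needs a qualification. With $m=\Delta=M=2$ and $T\ge d^2$, the quantities $D,S,c_\mu$ are constants and there is at most one change, yet the regret is $\Omega(d\sqrt T)$. A $\sqrt d$ rate is therefore impossible without some dependence on $K$. Theorem 2 establishes it with the factor $\sqrt{\ln K}$.

## 6. Conclusions

The minimax regret of time-varying preference bandits is governed by the noise on the optimal queries. The worst-case curvature and the parameter norm play no role, and the amount of change need not be known. The result is theoretical, and its constants and logarithms have not been optimized. It uses a fixed query set, preferences that do not react to the learner, and conditionally independent answers to repeated queries. The last property belongs to the model of [1], but real users may remember earlier answers. Reaching the same rate with few repetitions is a natural next question.

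## Appendix A. Proof of Theorem 1

We use Bernstein's inequality for martingales [19]. If $D_1,\dots,D_n$ are martingale differences whose conditional $p$-th absolute moments are at most $p!\,\nu^{p-1}/2$ for all integers $p\ge2$, then
$$\Pr\Big(\Big|\frac1n\sum_mD_m\Big|>\sqrt{\frac{2\nu y}n}+\frac{2\nu y}n\Big)\le2e^{-y}.\tag{A1}$$

**Proof.** We first remove interruptions. Freeze the parameter at its last value in $J$ and extend the horizon indefinitely. From the moment the copy is discarded or $J$ ends, let it continue on consecutive rounds, including its current probe. Phases completed within $J$ are unaffected.

In this process, the total variation from $t_0$ onward is $v\le\varepsilon_i/4$. The starting round of each probe is known before its query is drawn. By Lemma A1 below, a probe of $x$ that starts under parameter $\vartheta$ returns
$$Y=x^\top\vartheta+\zeta+\rho.$$
Given the past and $x$, the noise $\zeta$ is centered and has tail at most $63e^{-u}$. The probes occupy disjoint intervals, so their values of $|\rho|$ sum to at most $v$.

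Fix a phase $s$ and condition on its start. Apply (A1) with $\nu=O(1)$ and $y=2\lambda$ to the probes of step 2. For large $c_1$, except with probability $4de^{-2\lambda}\le e^{-\lambda}$,
$$|\bar y_h-x_h^\top\theta_t^*|\le\tfrac12+2v\le1\quad\text{for all }h\text{ and all }t\in J.$$
Condition on an outcome of step 2 with this property.

For $a\in\mathbb R^{2d}$ with $\|a\|_2\le1$, put
$$U_m(a)=2d\,a_{h_m}(x_{h_m}^\top\vartheta_m-\bar y_{h_m}+\zeta_m).$$
Given the history before $h_m$ is drawn, its mean is $\sum_ha_h(x_h^\top\vartheta_m-\bar y_h)$. For $p\ge2$ and an absolute $c$, its $p$-th absolute moment is at most
$$(2d)^{p-1}c^pp!\sum_h|a_h|^p\le(2d)^{p-1}c^pp!.$$
The centered variables therefore satisfy (A1) with $\nu=O(d)$. Call their average $F(a)$, which is linear in $a$. With $y=5\beta$ and large $c_1$, we obtain $|F(a)|\le\varepsilon_s/4$ except with probability $2e^{-5\beta}$.

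Take a union bound over the smaller of two sets: the vectors $a(x)$ for $x\in\mathcal A_s$, or a $\frac12$-net of the unit ball with at most $5^{2d}$ points. Passing from the net to the ball costs a factor of two. Hence $|F(a(x))|\le\varepsilon_s/2$ on $\mathcal A_s$, except with probability $e^{-\lambda}$.

By construction,
$$\hat u_s(x)=\frac1{n_s}\sum_mx^\top\vartheta_m+F(a(x))+\frac{2d}{n_s}\sum_ma_{h_m}(x)\rho_m.$$
The first term is within $v$ of $x^\top\theta_t^*$, and the last has absolute value at most $v$. Thus
$$|\hat u_s(x)-x^\top\theta_t^*|\le\varepsilon_s\quad\text{for all }x\in\mathcal A_s,\ t\in J.\tag{A2}$$

With the stated probability, (A2) holds in all $i+1$ phases. By induction, a maximizer for $\theta_t^*$ is then never eliminated. Every member of $\mathcal A_{s+1}$ has gap at most $4\varepsilon_s=2^{-(s+1)}$, which proves (i). Applying (A2) in phase $i$ to $x'$ and to the maximizer proves (ii). □

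**Lemma A1.** *Suppose the successive rounds of a probe have deterministic logits $z_1,z_2,\dots$ with $\sum_k|z_{k+1}-z_k|\le1$. Then $Y=z_1+\zeta+\rho$, where*
$$\mathbb E\zeta=0,\qquad\Pr(|\zeta|\ge u)\le63e^{-u},\qquad|\rho|\le\sum_{k=1}^G|z_{k+1}-z_k|.$$

**Proof.** Define $W_k(z)=H_k+\sum_{n\ge1}\mu(z)^n/(k+n)$. Direct calculation gives
$$W_k(z)=\mu(z)W_{k+1}(z)+\mu(-z)H_k,\qquad\mu(z)W_1(z)=-\ln\mu(-z),$$
$$0\le W_k'(z)=\mu(-z)\sum_{n\ge1}\frac n{k+n}\mu(z)^n\le1.$$
For $k\le G$, put
$$\rho_k=\sigma\big[W_k(\sigma z_{k+1})-W_k(\sigma z_k)\big],$$
$$D_k=\sigma\big[\mathbf 1_{G>k}W_{k+1}(\sigma z_{k+1})+\mathbf 1_{G=k}H_k-W_k(\sigma z_{k+1})\big].$$
Telescoping gives $Y=\sigma W_1(\sigma z_1)+\sum_{k\le G}(D_k+\rho_k)$.

The first term has mean $\ln\mu(z_1)-\ln\mu(-z_1)=z_1$. By the recurrence, $D_k$ is centered given the first $k$ labels. Since the logits are bounded, the $D_k$ are uniformly bounded and $\mathbb EG<\infty$, so their sum is centered. Set $\rho=\sum_{k\le G}\rho_k$ and $\zeta=Y-z_1-\rho$. Only the tail bound remains to be proved.

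By symmetry assume $z=z_1\ge0$. We have $\ln G\le H_G\le1+\ln G$, and comparison with geometric variables gives
$$\mathbb E[G\mid\sigma=1]\le1+e^{z+1},\qquad\mathbb E[G\mid\sigma=-1]\le1+e.$$
For $u>0$, the event $|Y-z|\ge u$ requires one of three events.

- $\sigma=1$ and $G\ge e^{z+u-1}$. By Markov's inequality, this has probability at most $(e+e^2)e^{-u}$.
- $\sigma=1$ and $G\le e^{z-u}$. By a union bound, this has probability at most $e^{z-u}\mu(1-z)\le e^{1-u}$.
- $\sigma=-1$ and $G\ge e^{u-z-1}$. Since $\Pr(\sigma=-1)\le e^{-z}$, this has probability at most $(e+e^2)e^{-u}$.

The total is at most $23e^{-u}$. The claim follows because $|\rho|\le1$ and $23e<63$. □

**Lemma A2** (see [16,17])**.** *Step 1 of Section 4.2 can be carried out for every nonempty compact $\mathcal A\subset\mathbb R^d$.*

**Proof.** Work in the span of $\mathcal A$, of dimension $r\le d$. The case $r=0$ is trivial. Choose $x_1,\dots,x_{2d}$, with repetition allowed, to maximize the determinant of $\Sigma=\sum_hx_hx_h^\top$. For $x\in\mathcal A$, let $q=x^\top\Sigma^{-1}x$. Replacing $x_h$ by $x$ cannot increase the determinant, so
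$$(1+q)(1-x_h^\top\Sigma^{-1}x_h)+(x_h^\top\Sigma^{-1}x)^2\le1.$$
Summing over $h$ gives $(1+q)(2d-r)+q\le2d$, hence $q\le1$. Take $a_h(x)=x_h^\top\Sigma^{-1}x$, for which $\|a(x)\|_2^2=q$. □

## Appendix B. Proof of Theorem 2

**Proof.** Write $r_t=\mu(-X_t^\top\theta_t^*)-\ell_t$, so that $\mathcal R_T^+=\sum_tr_t$. For a stable interval $I$, Definition 2 gives
$$i\le1\ \text{ or }\ L(I)\ge C4^i/16\quad\Longrightarrow\quad V(I)\le\varepsilon_i/4.\tag{A3}$$

**Step 1: the good event.** Let $Z_t=1-R_t$. Let $E_t$ indicate that round $t$ starts or completes a probe. Let $s(t)$ be the phase of the probe running in round $t$, with $s(t)=0$ if there is none. A bar denotes the conditional mean just before $R_t$ is drawn. Thus $\bar Z_t=\ell_t+r_t$, and in every probe round
$$\bar E_t\ge\mu(-|X_t^\top\theta_t^*|)\ge\ell_t.\tag{A4}$$

For $U_t\in[0,1]$ and $0<\eta\le1$, the conditional mean of $e^{\pm\eta(U_t-\bar U_t)}$ is at most $e^{\eta^2\bar U_t}$. So, for a fixed interval $J$, except with probability $2e^{-\lambda}$,
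$$\Big|\sum_J(U_t-\bar U_t)\Big|\le\eta\sum_J\bar U_t+\lambda/\eta.\tag{A5}$$
For $\eta=\frac12$, this yields $\sum_J\bar U_t\le2\sum_JU_t+4\lambda$.

Call a level-$i$ window $W\subset[1,T]$ *revealing* if $V(W)\le\varepsilon_i/4$ and $\Delta_t>\hat\Delta+4\varepsilon_i$ on $W$. The revealing windows of a block are determined before its marks are drawn. List them in order of their last rounds. We require four events.

- **(G1)** The conclusions of Theorem 1 hold for every copy.
- **(G2)** Inequality (A5) holds for the sequences $Z_t$, $E_t$ and $2^{-s(t)}E_t$, all intervals, and all $\eta=2^{-j}$ with $1\le j\le T$.
- **(G3)** Every block $j$ has at most $3\lambda2^{j-i}$ marked level-$i$ windows, for each $i$.
- **(G4)** In every block, each initial part of the list whose marking probabilities sum to at least $\lambda$ contains a marked window.

For a given block and level, (G3) fails with probability at most $e^{-\lambda}$ by Chernoff's bound. For a given block, (G4) fails with probability at most $e^{-\lambda}$, by considering the shortest such initial part. The total failure probability is at most $17T^3e^{-\lambda}\le\delta$. We assume (G1)–(G4) from now on.

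**Step 2: an epoch contained in a stable interval does not end in a restart.** Let the epoch lie in a stable interval $I$. We claim that for each of its blocks $j$, we have $V(I)\le\varepsilon_j/4$ and, throughout the block,
$$\hat\Delta-2\varepsilon_j\le\hat x^\top\theta_t^*\le\Delta_t\le\hat\Delta+2\varepsilon_j.\tag{A6}$$
By (1), this implies
$$\hat\ell/2\le\ell_t\le\mu(-\hat x^\top\theta_t^*)\le(1+2^{-j})\hat\ell.\tag{A7}$$

For $j=1$, the claim follows from (A3) and Theorem 1(ii). If it holds for a completed block $j$, then (2) and (A7) give $L(I)\ge C4^j/2$. So (A3) applies with $i=j+1$, and Theorem 1(ii) for the level-$j$ copy gives (A6) in the next block. This proves the claim. In particular, Theorem 1 covers every copy until the end of the epoch.

Test (T2) cannot fire, because a level-$i$ output is at most $\Delta_t+\varepsilon_i\le\hat\Delta+3\varepsilon_i$.

If (T1) fired, a whole frame would consist of probe rounds. By (A4) and (A7), $\sum\bar E_t\ge\lambda^2/2$ on that frame. It holds at most $\lambda$ probes, so (G2) gives $\sum\bar E_t\le8\lambda$. This contradicts $\lambda>16$.

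For (T3), we first show that every probe round satisfies
$$r_t\le2\cdot2^{-s(t)}\bar E_t.\tag{A8}$$
In phase $0$, either the round starts the probe and $\bar E_t=1$, or guarding gives $\bar E_t=\bar Z_t$. In phase $s\ge1$, Theorem 1(i) gives $X_t^\top\theta_t^*\ge\Delta_t-2^{-s}\ge-\frac12$. Then $r_t\le2^{-s}\bar Z_t$ by (1), and $\bar Z_t\le e^{1/2}\bar E_t$ by (A4). This proves (A8).

A level-$i$ copy contributes at most $\sum_{s\le i}8c_1d\beta2^s\le3m_02^i$ to $\sum2^{-s(t)}E_t$. By (G3), all copies in block $j$ together contribute at most $9(j+1)\lambda m_02^j\le9C2^j$. By (G2), on any initial part $J$ of the block,
$$\sum_J2^{-s(t)}\bar E_t\le19C2^j.$$
Combining this with (2), (A7) and (A8) gives
$$\sum_J\bar Z_t\le\hat\ell|J|+40C2^j\le22C4^j.$$
Now (A5) with $\eta=2^{-j}$ yields $\sum_JZ_t\le\hat\ell|J|+63C2^j$. Hence (T3) cannot fire either.

**Step 3: missed improvements in an arbitrary block.** Fix a stable partition and put $\psi_k=C+\sqrt{CL(I_k)}$. Let $\mathcal B$ be the set of rounds actually played in some block $j$. We make no assumption on the accuracy of its $\hat\Delta$. We claim that
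$$\sum_{\mathcal B}(\hat\ell-\ell_t)\le23C2^j+8\sum_{k:\,I_k\subset\mathcal B}\psi_k.\tag{A9}$$

Let $\mathcal B^-$ be $\mathcal B$ without its last round. No revealing window inside $\mathcal B^-$ is marked. Otherwise its copy would finish inside that window and, by Theorem 1(ii), trigger (T2) before the last round of $\mathcal B$.

These windows form an initial part of the list in Step 1. Being unmarked, each has marking probability below one, hence equal to $\lambda2^{i(W)-j}$, where $i(W)$ is its level. By (G4),
$$\sum_{W\subset\mathcal B^-\text{ revealing}}2^{i(W)}\le2^j.\tag{A10}$$

Consider a nonempty $I=I_k\cap\mathcal B^-$, and let $g=\max_I\Delta_t-\hat\Delta$. If $g\le2^{-j}$, then $I$ contributes at most $2^{-j}\hat\ell|I|$ to the left side of (A9). By (2), all such intervals together contribute at most $2C2^j$.

Otherwise, let $i\in\{0,\dots,j\}$ be the least index with $g>2^{-i}$. By (1), $\hat\ell-\ell_t\le2^{1-i}\hat\ell$ on $I$. If $i\ge1$, then $g\le1$, so also $\ell_t\ge\hat\ell/e$ on $I$.

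Every level-$i$ window $W\subset I$ is revealing. Indeed, either $i=0$ or $L(I_k)\ge L(W)\ge C4^i/e$. Thus (A3) gives $V(I_k)\le\varepsilon_i/4$, and on $W$ we have $\Delta_t-\hat\Delta\ge g-\varepsilon_i/4>4\varepsilon_i$. Each such window contributes at most $4C2^i$. By (A10), their total over all $k$ is at most $4C2^j$.

The rest of $I$, denoted $I'$, has at most $2w_i$ rounds, so $\hat\ell|I'|\le4C4^i$. Its contribution is at most
$$2^{1-i}\hat\ell|I'|\le4\sqrt{C\hat\ell|I'|}\le8C2^i.$$
This is at most $8C$ for $i=0$. For $i\ge1$, the middle expression is at most $4\sqrt{eCL(I_k)}$. So $I'$ contributes at most $8\min\{\psi_k,C2^j\}$.

At most two intervals $I_k$ meet $\mathcal B$ without being contained in it, and their remainders contribute at most $16C2^j$. The last round contributes at most one. Adding the contributions proves (A9).

**Step 4: the regret of an epoch.** The initial search uses at most $m_0$ guarded probes. By (G2), its regret is at most $4m_0+4\lambda\le C$, even if it is unfinished at round $T$.

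In block $j$, test (T3) ensures that
$$\sum_{\mathcal B}Z_t\le\hat\ell|\mathcal B|+64C2^j+1=O(C4^j).$$
Rearranging (A5) with $\eta=2^{-j}$ gives
$$\sum_{\mathcal B}\bar Z_t\le(1+2\eta)\sum_{\mathcal B}Z_t+2\lambda/\eta\le\hat\ell|\mathcal B|+O(C2^j).$$
With (A9), the regret of the block is $O(C2^j+\sum_{I_k\subset\mathcal B}\psi_k)$.

For an epoch $\mathcal E$, let $\Psi$ be the sum of $\psi_k$ over the intervals that meet it. Then $C\le\Psi$ and $CL(\mathcal E)\le\Psi^2$. Let $j$ be its last block, with $j=0$ if there is none. Summing over blocks, the regret of $\mathcal E$ is $O(C2^j+\Psi)$.

If $j\le6$, this is $O(\Psi)$. Otherwise apply (2) and (A9) to the completed block $j-1$:
$$C4^{j-1}\le L(\mathcal E)+23C2^{j-1}+8\Psi.$$
The middle term on the right is at most half of the left side. Therefore
$$(C2^{j-1})^2\le2CL(\mathcal E)+16C\Psi\le18\Psi^2,$$
and the regret of the epoch is again $O(\Psi)$.

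By Step 2, each $I_k$ meets at most two epochs. Summing over epochs proves (3).

**Step 5: choosing the partition.** By the Cauchy–Schwarz inequality, the bound (3) is $O(\sqrt{CML_T}+CM)$. Intervals with constant parameter are stable, which gives (4).

For (5), choose maximal stable intervals from left to right. Extend each one except the last by one round, and call the resulting variation and loss $v_k$ and $L_k$. Then $\sum v_k\le P_T$ and $\sum L_k\le2L_T$. By maximality, each $k<M$ has $v_k>1/128$ or $v_k^2L_k>C/128^2$. Hölder's inequality gives $\sum v_k^{2/3}L_k^{1/3}\le P_T^{2/3}(2L_T)^{1/3}$, so
$$M=O\big(1+P_T+P_T^{2/3}(L_T/C)^{1/3}\big).$$
Substitute this into $\sqrt{CML_T}+CM$. The terms $\sqrt{CP_TL_T}$ and $(CP_T)^{2/3}L_T^{1/3}$ are each at most $\max\{CP_T,(CP_T)^{1/3}L_T^{2/3}\}$. This proves (5). □

## Appendix C. Proof of Theorem 3

**Proof.** Let $e_1,\dots,e_m$ be the standard basis of $\mathbb R^m$. Take a reference trajectory $\xi_0$ with $\Phi(\xi_0)=0$. For $a,b\in\{1,\dots,m\}^k$ and $0<\varepsilon\le\Delta$, define
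$$\Phi(\xi_a)=\Big(1,\frac{e_{a_1}}{\sqrt k},\dots,\frac{e_{a_k}}{\sqrt k}\Big),\qquad\theta_b=\Big(\Delta-\varepsilon,\frac{\varepsilon e_{b_1}}{\sqrt k},\dots,\frac{\varepsilon e_{b_k}}{\sqrt k}\Big).$$
The reward of $\xi_a$ is $\Delta-\varepsilon+\varepsilon f(a,b)$, where $f$ is the fraction of agreeing coordinates. Hence $\|\theta_b\|_{\mathcal X}=\Delta$ and $\|\theta_b-\theta_{b'}\|_{\mathcal X}\le2\varepsilon$, and the stated norm bounds hold.

Use $M$ segments of $n=\lfloor T/M\rfloor$ rounds, with an independent uniform $b$ in each. Keep the last parameter in any remaining rounds. It suffices to bound the expected regret $\mathcal R$ of one segment for an arbitrary learner, since averaging then yields a fixed sequence. Put $\ell=\mu(-\Delta)$.

The sign of a query affects neither $\mathcal R_T$ nor the information received. We may thus assume that each query has type I, $(\xi_{a_t},\xi_0)$, or type II, $(\xi_{a_t},\xi_{a'_t})$. Set $U_t=1-R_t$ for type I and $U_t=1$ for type II. For an integer $N\ge1$, call round $t$ *early* if $\sum_{s<t}U_s<N$. We claim that
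$$\mathbb E\big[\mathbf 1_{t\text{ early}}\,f(a_t,b)\big]\le\frac1m+\frac\varepsilon2\sqrt{N/Q},\tag{A11}$$
and likewise for $a'_t$, where we set $a'_t=a_t$ for type I.

Fix a coordinate $i$ and all other coordinates of $b$. Let $\mathbb P_h$ be the law of the early rounds when $b_i=h$. Let $\mathbb P_0$ be their law when the $i$-th block of $\theta_b$ is set to zero. The Kullback–Leibler divergence between labels with logits $z$ and $z'$ is at most $\frac12(z-z')^2$ times the maximum of $\dot\mu$ between them.

Under $\mathbb P_0$, a type I query has a logit $z\ge0$, which rises by $\varepsilon/k$ for exactly one $h$. On that range $\dot\mu\le\mu(-z)$. A type II logit changes by $\pm\varepsilon/k$ for at most two values of $h$. The chain rule therefore gives
$$\sum_{h=1}^m\mathrm{KL}(\mathbb P_0\|\mathbb P_h)\le\frac{\varepsilon^2}{2k^2}\,\mathbb E_0\sum_{t\text{ early}}U_t\le\frac{\varepsilon^2N}{2k^2}.$$
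The events $\{t\text{ early},\,a_{t,i}=h\}$ are disjoint. Applying Pinsker's inequality to each, and averaging over $h$, $i$ and the other coordinates, proves (A11).

**(a)** Take $N=\lceil16\max\{n\ell,Q\}\rceil$ and $\varepsilon=\frac14\sqrt{Q/N}\le\frac1{16}$. The right side of (A11) is then at most $5/8$.

A type II query has regret at least $\mu(-\frac1{16})-\mu(-2)>\frac13$. Since $\dot\mu(\Delta)\ge\ell/2$, a query of either type has regret at least $\ell\varepsilon(1-f(a_t,b))/2$. Moreover, $\mathbb E\sum_tU_t\le n\ell+3\mathcal R$.

If round $n$ fails to be early with probability at least $1/8$, then $n\ell+3\mathcal R\ge N/8\ge2n\ell$. Otherwise every round is early with probability at least $7/8$, and (A11) gives $\mathcal R\ge n\ell\varepsilon/8$. In both cases $\mathcal R=\Omega(\min\{n\ell,\sqrt{Qn\ell}\})$. Summing over the segments proves (a).

**(b)** Take $\varepsilon=\Delta$ and $N=\lfloor Q/(4\Delta^4)\rfloor$. Rounds $t\le N$ are always early. Since $|X_t^\top\theta_b|\le\Delta(f(a_t,b)+f(a'_t,b))$, for these rounds (A11) gives
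$$\mathbb E|X_t^\top\theta_b|\le2\Delta/m+\Delta^2\sqrt{N/Q}\le1.$$
The same bound holds for $t=1$ when $N=0$, because the first query is independent of $b$.

The function $y\mapsto\mu(-y)$ is convex and decreasing on $[0,\infty)$. Each of these rounds thus has expected regret at least $\mu(-1)-\mu(-2)>1/7$. Hence $\mathcal R=\Omega(\min\{n,Q/\Delta^4\})$, which proves (b).

**(c)** Apply (a) with $M=\lfloor(P^2L/Q)^{1/3}\rfloor$, which lies in $[1,L/Q]$. There $\varepsilon\le\frac1{16}\sqrt{2QM/L}$, so $P_T\le2M\varepsilon\le P$. The regret is $\Omega(\sqrt{QML})=\Omega((QP)^{1/3}L^{2/3})$. □
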